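\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}

\title{\bf Sharp Convergence Rates for the MpCN\\ Algorithm on Matrix Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate of convergence of the mixed preconditioned Crank--Nicolson (MpCN) algorithm on $q\times q$ positive definite matrices. Beskos and Kamatani, who introduced the algorithm, gave a partial proof of its geometric ergodicity for Wishart and Inverse-Wishart targets. For these targets, with any $r>q-1$ degrees of freedom, we show that the spectral gap under the best choice of step size is of order $\min(a,a^2)/\max(rq^2,p)$. Here $a=r-q+1$, $p\ge q$ is the auxiliary dimension used by the algorithm, and the implied constants are universal. We also show that no Metropolis--Hastings algorithm with an affine-invariant proposal density has a gap of larger order than $\min(a,a^2)/(rq^2)$. Thus MpCN is optimal in that class already for the cheapest choice $p=q$. The lower bound extends to non-conjugate posteriors and does not require log-concavity.
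\end{abstract}

\noindent{\it Keywords:} Spectral Gap; Poincar\'e Inequality; Wishart Distribution; Affine Invariance.

\section{Introduction}

Covariance and precision matrices are among the most common parameters in Bayesian models. When conjugacy fails and derivatives are costly, one needs a Metropolis algorithm that preserves positive definiteness and copes with heavy tails. The MpCN algorithm of \cite{BK}, a matrix version of the method studied by \cite{K17}, was designed for this purpose. \cite{BK} showed that Random-Walk Metropolis (RWM) and pCN are not geometrically ergodic for an Inverse-Wishart target. For MpCN they proved drift inequalities as the trace tends to infinity or to zero. The behaviour near non-zero singular matrices, and with it geometric ergodicity, was left open even for Wishart targets. No rate was obtained, and the tuning parameters $p$ and $\rho$ were chosen empirically.

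Several related results are available. \cite{Said} treats geometric ergodicity of isotropic Metropolis chains on symmetric Hadamard manifolds, under a sub-Gaussian tail condition that the Wishart law does not satisfy. On Euclidean space, \cite{ALPW} find the order of the spectral gap of RWM for smooth, strongly log-concave targets. \cite{LT} allow targets with a Poincar\'e inequality, and obtain a bound that is quadratic in the proposal variance. The closest quantitative work concerns a different algorithm, the Dikin walk. For a $q\times q$ Wishart target with $r$ degrees of freedom, Theorems 1 and 1.4 of \cite{KV} give a warm-start mixing time $O(rq^2/(r-q+1))$ if $r\ge q+2$, and $O(q^4)$ if $r=q+1$. They do not apply if $r<q+1$, when the Lebesgue density is not log-concave. We know of no earlier quantitative bound for MpCN on matrices. This paper establishes the following.

(i) We find the order of the spectral gap of optimally tuned MpCN for all Wishart and Inverse-Wishart targets and all $p\ge q$. For instance, the relaxation time is of order $q^2$ if $r\ge2q$, and of order $q^3$ if $r=q$ or $r=q+1$, as long as $p\le rq^2$. Geometric ergodicity for all $p$, $\rho$ is a by-product.

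(ii) We prove that no affine-invariant proposal density can improve on this order. The bound applies to the Dikin walk as well.

(iii) We give a lower bound on the gap for a class of non-conjugate targets. For mixtures of Wishart laws it compares MpCN with the data augmentation sampler.

Two obstacles have to be overcome. The first is a dimension-free Poincar\'e inequality for the Wishart law when $r$ is close to $q-1$, where convexity is lost. The second appears when $p$ is close to $q$, the choice made in the experiments of \cite{BK}. The proposal is then dominated by a few random directions, and a one-step smoothing argument loses a factor of up to $q$. We recover this factor by conditioning on the random covariance and using a duality argument.

Section \ref{sec:mpcn} recalls the algorithm and Section \ref{sec:results} states the results. Section \ref{sec:poincare} contains the Poincar\'e inequality. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds, and Section \ref{sec:end} lists some open questions.

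\textbf{Notation:} $M(p,q)$, $\mathrm{Sym}(q)$ and $P^+(q)$ denote the real $p\times q$, the symmetric and the positive definite matrices, with $p\ge q\ge2$ unless stated otherwise. We set $A\circ B=B^{1/2}AB^{1/2}$. The Euclidean, Frobenius and Hilbert--Schmidt norms are all written $|\cdot|$. The operator norm is $|\cdot|_{\op}$, and $\|\cdot\|$ is the $L^2$ norm under the target. The letters $c$, $C$ denote positive \emph{universal} constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

\section{MpCN on Positive Definite Matrices}\label{sec:mpcn}

\subsection{Measures and Geometry}

We give $P^+(q)$ the affine-invariant metric $\tr[(S^{-1}\dif S)^2]$. This manifold is complete, has Ricci curvature at least $-q/4$, and has volume proportional to
\[
\mu(\dif S)=\det(S)^{-(q+1)/2}\prod_{i\le j}\dif S_{ij}.
\]
Inversion and the congruences $S\mapsto BSB^\top$, with $B$ invertible, are isometries. The geodesics through $S$ are $t\mapsto e^{tH}\circ S$, $H\in\mathrm{Sym}(q)$. We identify the gradient and Hessian of a function $g$ via
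\begin{equation}\label{eq:taylor}
g(e^H\circ S)=g(S)+\tr[\nabla g(S)H]+\tfrac12\nabla^2g(S)(H,H)+o(|H|^2),
\end{equation}
with $\nabla g(S)\in\mathrm{Sym}(q)$. The Laplacian $\Delta g$ is the trace of $\nabla^2g$.

For real $r>q-1$, the Wishart law $W_q(r,T)$ has $\mu$-density proportional to $\det(S)^{r/2}\exp(-\tr[T^{-1}S]/2)$. Its image under inversion is $W_q^{-1}(r,T^{-1})$. We write
\[
a=r-q+1,\qquad \gamma=\min(a,a^2).
\]
Along $t\mapsto e^{tH}\circ\Psi$, the families $W_q(r,\Psi^{-1})$ and $N(0,\Psi^{-1})$ have Fisher information $r|H|^2/2$ and $|H|^2/2$ respectively. We will use the block coordinates
\begin{equation}\label{eq:block}
S=\begin{pmatrix}\Lambda&\Lambda b\\ b^\top\Lambda&b^\top\Lambda b+\sigma\end{pmatrix},\qquad \Lambda\in P^+(q-1),\ b\in\mathbb R^{q-1},\ \sigma>0.
\end{equation}
Under $W_q(r,I_q)$ we have $\Lambda\sim W_{q-1}(r,I_{q-1})$ and $[\,b\,|\,\Lambda\,]\sim N(0,\Lambda^{-1})$, while $\sigma=1/(S^{-1})_{qq}\sim\chi^2_a$ is independent of $(\Lambda,b)$ \citep[Section 3.2]{Muirhead}. In particular,
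\begin{equation}\label{eq:varlog}
\Var(\log\sigma)=\sum_{k\ge0}(k+a/2)^{-2}\asymp1/\gamma.
\end{equation}

\subsection{The MpCN Kernel}

Fix a target $\tilde\Pi(\dif S)=\tilde\pi(S)\mu(\dif S)$, an integer $p\ge q$ and $\rho\in[0,1)$. Set
\[
\delta=1-\rho,\qquad m=p-q+1,\qquad h=\delta/m.
\]
The number $h$ will play the role of a squared step size. Given $S$, take any $x\in M(p,q)$ with $x^\top x=S$. MpCN draws
\[
V\sim W_q^{-1}(p,S),\qquad y=\rho^{1/2}x+\delta^{1/2}GV^{1/2},
\]
where $G\in M(p,q)$ has independent $N(0,1)$ entries. It proposes $S'=y^\top y$ and accepts with probability $\min\{1,\tilde\pi(S')/\tilde\pi(S)\}$. This defines a kernel $\tilde P$ on $P^+(q)$. The further matrix parameter $U$ of \cite{BK} does not affect $\tilde P$, and we have taken $U=I_p$.

The matrix $\hat V=S^{-1/2}VS^{-1/2}$ has law $W_q^{-1}(p,I_q)$, whatever $S$ is. Thus $1/\hat V_{11}\sim\chi^2_m$, and $\EE\hat V=I_q/(m-2)$ if $m\ge3$. By rotation invariance of $G$, given $(x,V)$ the proposal has the law of $\epsilon\circ S$, where
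\begin{equation}\label{eq:X}
X:=\epsilon-I_q=(\rho\delta)^{1/2}(W_1+W_1^\top)+\delta(W^\top W-I_q),\qquad W=G\hat V^{1/2},
\end{equation}
and $W_1$ consists of the first $q$ rows of $W$. After averaging over $\hat V$, the law of $\epsilon$ is invariant under orthogonal conjugation.

We take three facts from \citet[Section 3 and Appendix C]{BK}. First, given $x$, the Lebesgue density of $y$ is a constant multiple of
\begin{equation}\label{eq:density}
\det(S)^{p/2}\det\big(S+S'-\rho^{1/2}(x^\top y+y^\top x)\big)^{-p}.
\end{equation}
Second, $\epsilon$ has a $\mu$-density and the same law as $\epsilon^{-1}$. Third, $\tilde P$ is a positive, self-adjoint operator on $L^2(\tilde\Pi)$.

For a $\tilde\Pi$-reversible kernel $P$, let
\[
\cE(g)=\tfrac12\iint(g(S')-g(S))^2\,\tilde\Pi(\dif S)P(S,\dif S'),\qquad \Gap(P)=\inf_g\frac{\cE(g)}{\Var(g)}.
\]
The infimum is over non-constant $g\in L^2(\tilde\Pi)$, or equivalently over bounded ones. By positivity, $\tilde P^n$ has norm $(1-\Gap(\tilde P))^n$ on centred functions. A positive gap implies geometric ergodicity \citep{RR}.

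MpCN belongs to the following class.

\begin{defi}\label{def:inv}
An affine-invariant Metropolis--Hastings kernel proposes $S'=\epsilon\circ S$, where $\epsilon$ has a $\mu$-density $k$ that depends only on its eigenvalues. It accepts with probability
\[
\alpha=\min\{1,w(\epsilon)\tilde\pi(S')/\tilde\pi(S)\},\qquad w(\epsilon)=k(\epsilon^{-1})/k(\epsilon).
\]
We allow $\int k\,\dif\mu<1$, with the remaining mass counted as rejection.
\end{defi}

These are exactly the proposal densities that commute with all congruences. They include the geodesic Gaussian random walk and the Dikin walk for the barrier $-\log\det$.

\section{Spectral Gap Results for MpCN}\label{sec:results}

\subsection{Main Results}

Throughout, $c_0\in(0,1/2)$ is a sufficiently small universal constant. It is fixed in Appendix \ref{app:accept}.

\begin{theo}\label{th:main}
Let the target be $W_q(r,T)$ or $W_q^{-1}(r,T)$, with $r>q-1$ and $T\in P^+(q)$.
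\begin{itemize}
\item[(i)] If $h\le c_0/(rq^2)$, then $\Gap(\tilde P)\ge c\gamma h$.
\item[(ii)] If $p\ge q+2$, then $\Gap(\tilde P)\le C\gamma h$.
\item[(iii)] Every affine-invariant Metropolis--Hastings kernel $P$ has $\Gap(P)\le C\gamma/(rq^2)$.
\end{itemize}
Consequently, for every $p\ge q$, the gap of $\tilde P$ is positive for all $\rho\in[0,1)$, and
\begin{equation}\label{eq:sharp}
\sup_{\rho\in[0,1)}\Gap(\tilde P)\asymp\frac{\min(a,a^2)}{\max(rq^2,p)}.
\end{equation}
\end{theo}

For $p\le rq^2$, the optimal order is attained by the rule
\begin{equation}\label{eq:tuning}
1-\rho=c_0\,\frac{p-q+1}{rq^2}.
\end{equation}
Increasing $p$ beyond $q$ therefore gains at most a constant factor. Part (i) is a case of the next result.

\begin{theo}\label{th:general}
Let $\tilde\pi=e^{-f}$ with $f$ smooth. Assume that, for some $L\ge q$ and $\kappa\ge1/L$:
\begin{itemize}
\item[(A1)] $\Var(g)\le\kappa\|\nabla g\|^2$ for all $g\in C_c^\infty(P^+(q))$;
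\item[(A2)] $f((I_q+X)\circ S)\le f(S)+\tr[\nabla f(S)X]+L|X|^2$ for all $S$ and all $X\in\mathrm{Sym}(q)$ with $|X|\le1/2$;
\item[(A3)] either $p\ge2q$, or $\nabla^2f(S)(H,H)\ge-L|H|^2$ for all $S$, $H$.
\end{itemize}
If $h\le2c_0/(Lq^2)$, then $\Gap(\tilde P)\ge ch/\kappa$.
\end{theo}

Since the manifold is complete, cut-off and mollification extend (A1) to bounded $C^1$ functions. Also, $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. Hence (A2) holds with $L=2r\ge q$ whenever $r>q-1$ and
\begin{equation}\label{eq:concave}
f(S)=\varphi(S)-\tfrac r2\log\det S,\qquad\varphi\text{ concave in the usual sense.}
\end{equation}

\begin{cor}\label{cor:mixture}
Let $\tilde\Pi$ be the law of $S$ in a model with $[\,S\,|\,\Psi\,]\sim W_q(r,T(\Psi))$, for an arbitrary latent variable $\Psi$. Let $\lambda$ be the spectral gap of the data augmentation chain that draws $[\,\Psi\,|\,S\,]$ and then $[\,S\,|\,\Psi\,]$. Assume that $p\ge2q$, or that $f=-\log\tilde\pi$ is convex along geodesics. If $h\le c_0/(rq^2)$, then $\Gap(\tilde P)\ge c\lambda\gamma h$.
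\end{cor}

\begin{proof}
The function $\tilde\pi(S)\det(S)^{-r/2}$ is the Laplace transform of a measure on $P^+(q)$. It is finite almost everywhere and decreasing in $S$, hence finite everywhere. It is therefore smooth and log-convex, and (\ref{eq:concave}) holds. The Dirichlet form of the augmentation chain is $\EE\Var(g\,|\,\Psi)$. Proposition \ref{prop:poincare} below gives
\[
\lambda\Var(g)\le\EE\Var(g\,|\,\Psi)\le C\gamma^{-1}\|\nabla g\|^2.
\]
If $\lambda>0$, apply Theorem \ref{th:general} with $L=2r$ and $\kappa=C/(\lambda\gamma)$. Here $\kappa\ge1/L$, because $\lambda\le1$, $\gamma\le r$ and we may take $C\ge1$.
\end{proof}

Passing through the augmentation chain is a familiar decomposition argument; see \cite{Qin} for related bounds for mixture targets on Euclidean space.

\subsection{Example Cases}

In both examples $p\le rq^2$ and $\rho$ is given by (\ref{eq:tuning}).

\begin{enumerate}
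\item Give a precision matrix $S$ a Wishart prior with $r_0>q-1$ degrees of freedom. Suppose that the data depend on $S$ only through $n\ge q$ independent latent $N(0,S^{-1})$ vectors, as in random-effects and missing-data models. Corollary \ref{cor:mixture} applies with $r=r_0+n$ and $\gamma\ge r/2$. For $p\ge2q$ we get $\Gap(\tilde P)\ge c\lambda/q^2$, with $c$ independent of $n$ and of the data. For centred Student-$t_\nu$ observations $z_i$, all $p\ge q$ are allowed. Indeed, along a geodesic, $\log\det S$ is affine, while $\tr[T^{-1}S]$ and $1+z_i^\top Sz_i/\nu$ are positive combinations of exponentials, hence log-convex.

\item The matrix-$F$ law has $\tilde\pi(S)\propto\det(S)^{r/2}\det(I_q+S)^{-(r+r')/2}$, with $r,r'>q-1$. Both $S$ and $S^{-1}$ have heavy tails. It arises from $[\,S\,|\,\Psi\,]\sim W_q(r,\Psi^{-1})$ and $\Psi\sim W_q(r',I_q)$. By the value of the Fisher information and Cauchy--Schwarz, $|\nabla_\Psi\EE[g\,|\,\Psi]|^2\le\frac r2\Var(g\,|\,\Psi)$. Proposition \ref{prop:poincare}, applied to $\Psi$, then gives $\lambda\ge c\min(1,\gamma'/r)$, where $\gamma'$ corresponds to $r'$. Along a geodesic, $\det(I_q+S)$ is a positive combination of exponentials, so $f$ is convex there. Hence, for all $p\ge q$ in the stated range,
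\[
\Gap(\tilde P)\ge\frac{c\gamma}{rq^2}\min(1,\gamma'/r).
\]
The right-hand side is of order $q^{-2}$ when $r'\ge r\ge2q$.
\end{enumerate}

\section{A Poincar\'e Inequality for the Wishart Law}\label{sec:poincare}

\begin{prop}\label{prop:poincare}
For $q\ge1$ and $r>q-1$, the law $W_q(r,T)$ satisfies (A1) with $\kappa=C/\gamma$.
\end{prop}

\begin{proof}
By congruence we may take $T=I_q$. Let $\kappa(q,a)$ be the best constant.

The inequality of \citet{BL} states that, for a Lebesgue density $e^{-\Phi}$ on an open convex set with positive definite Euclidean Hessian $\Phi''$, we have $\Var(g)\le\EE\langle(\Phi'')^{-1}g',g'\rangle$. Here $\Phi=\frac12\tr S-\frac{a-2}2\log\det S$ up to a constant. Its second derivative in the direction $H\circ S$ is $\frac{a-2}{2}|H|^2$. Thus $\kappa(q,a)\le2/(a-2)\le6/a$ for $a\ge3$.

Now let $a<3$. A log-concave law on the line has Poincar\'e constant at most $12$ times its variance \citep{Bobkov}. We apply this to $\log\sigma$. Writing $\EE_\sigma$, $\Var_\sigma$ for integration over $\sigma$ alone, (\ref{eq:varlog}) gives
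\begin{equation}\label{eq:oned}
\Var_\sigma(g)\le Ca^{-2}\,\EE_\sigma(\sigma\partial_\sigma g)^2.
\end{equation}
This settles $q=1$. For $q\ge2$, the metric in the coordinates (\ref{eq:block}) is
$\tr[(\Lambda^{-1}\dif\Lambda)^2]+2\sigma^{-1}\dif b^\top\Lambda\,\dif b+\sigma^{-2}\dif\sigma^2$, so
\[
|\nabla g|^2=|\nabla_\Lambda g|^2+\tfrac\sigma2|\Lambda^{-1/2}\partial_bg|^2+(\sigma\partial_\sigma g)^2.
\]
The middle term degenerates for small $\sigma$. We compensate by averaging with the weight $\sigma/a$, which has mean one. Set
\[
g_1(\Lambda,b)=\EE_\sigma[\sigma g]/a,\qquad g_2(\Lambda)=\EE[g_1\,|\,\Lambda],\qquad\cD=\EE|\nabla g|^2.
\]
Integration by parts gives $g_1-\EE_\sigma g=2a^{-1}\EE_\sigma[\sigma\partial_\sigma g]$. Together with (\ref{eq:oned}), this yields $\EE(g-g_1)^2\le C\cD/a^2$. By the Gaussian Poincar\'e inequality and Jensen's inequality,
\[
\EE(g_1-g_2)^2\le\EE|\Lambda^{-1/2}\partial_bg_1|^2\le\EE\big[\tfrac\sigma a|\Lambda^{-1/2}\partial_bg|^2\big]\le2\cD/a.
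\]
By Cauchy--Schwarz, $\EE|\nabla_\Lambda g_1|^2\le\EE[\sigma^2/a^2]\,\cD=(1+2/a)\cD$. A derivative of $g_2$ is the conditional mean of the same derivative of $g_1$, plus the conditional covariance of $g_1$ with the score of $N(0,\Lambda^{-1})$. That score has variance $1/2$ in a unit direction, so
\[
\EE|\nabla g_2|^2\le2\,\EE|\nabla_\Lambda g_1|^2+\EE(g_1-g_2)^2\le(2+6/a)\cD.
\]
The law of $\Lambda$ has parameters $(q-1,a+1)$. We have obtained
\[
\kappa(q,a)\le C\big\{a^{-2}+a^{-1}\kappa(q-1,a+1)\big\},\qquad a<3.
\]
At most three applications lead to $q=1$ or $a\ge3$, and in all but the first the second parameter exceeds $1$. Hence $\kappa(q,a)\le C/a^2\le C/\gamma$.
\end{proof}

\section{Lower Bound on the Spectral Gap}\label{sec:lower}

This section proves Theorem \ref{th:general}, and its assumptions are in force throughout.

\subsection{Acceptance and Smoothing}

The first ingredient is a bound on acceptance that is uniform in the current position.

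\begin{prop}\label{prop:accept}
\begin{itemize}
\item[(i)] If $p\ge2q$, then $\PP[\,f(S')\le f(S)+1\,|\,x\,]\ge1/100$ for every full-rank $x$.
\item[(ii)] Let $p<2q$ and $\cG_t=\{\tr\hat V\le tq/m,\ \tr\hat V^{-1}\le tq^2\}$. There is a universal $K$ such that $\PP[\cG_K]\ge1/2$, and such that $\PP[\,f(S')\le f(S)+1\,|\,x,V\,]\ge1/100$ on $\cG_{2K}$.
\end{itemize}
\end{prop}

The proof is in Appendix \ref{app:accept}. The second ingredient replaces a function by a smooth approximation, in the spirit of the semigroup argument of \cite{Ledoux}. We average only over the proposals in a low quantile of $f$. In this way no derivative of $f$ enters.

\begin{lem}\label{lem:smooth}
Let $\mathsf p_x(z)$ be positive probability densities, smooth in a Euclidean parameter $x$. Assume that $\mathsf p_x$ and $\partial_x\mathsf p_x$ are bounded, locally uniformly in $x$, by an integrable function of $z$. Let $\mathcal I_x(\dot x)$ be the Fisher information in the direction $\dot x$. Let $g(z)$ be bounded and let $\hat f(z)$ have null level sets. Then there is a bounded $C^1$ function $\bar g(x)$, determined by the law of $(g,\hat f)$ under $\mathsf p_x$, with the following property. If $\int_{\hat f\le t}\mathsf p_x\ge1/100$, then for all $b\in\mathbb R$ and all $\dot x$,
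\[
(\bar g(x)-b)^2\le CJ,\qquad\langle\partial_x\bar g(x),\dot x\rangle^2\le C\,\mathcal I_x(\dot x)J,\qquad J:=\int_{\hat f\le t}(g-b)^2\,\mathsf p_x.
\]
\end{lem}

\begin{proof}
The variable $F_x(z)=\int_{\hat f\le\hat f(z)}\mathsf p_x$ is uniform on $(0,1)$ under $\mathsf p_x$. Fix a smooth probability density $\phi$ supported in $(0,1/100)$. Then $\phi(F_x)\mathsf p_x$ is a probability density for every $x$, and we set $\bar g(x)=\int g\,\phi(F_x)\mathsf p_x$. This function is $C^1$ by dominated convergence. With $\partial$ denoting the derivative in the direction $\dot x$,
\[
\bar g-b=\int(g-b)\phi(F_x)\mathsf p_x,\qquad
\partial\bar g=\int(g-b)\big\{\phi(F_x)\,\partial\log\mathsf p_x+\phi'(F_x)\,\partial F_x\big\}\mathsf p_x.
\]
Both integrands vanish where $\hat f>t$, since $F_x\ge1/100$ there. Also, $|\partial F_x|\le\int|\partial\mathsf p_x|\le\mathcal I_x(\dot x)^{1/2}$. Both claims follow from Cauchy--Schwarz.
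\end{proof}

Fix a bounded function $g$ on $P^+(q)$. We apply the lemma to $g(S')$ and
\[
\hat f(S')=\lfloor f(S')\rfloor+\frac{\tr S'}{1+\tr S'},\qquad\text{with } b=g(S),\quad t=f(S)+2.
\]
As a function of $y$, $\hat f$ has null level sets, and $|\hat f-f|<1$. So the event $\{\hat f(S')\le t\}$ contains $\{f(S')\le f(S)+1\}$, and on it the acceptance probability is at least $e^{-3}$. Let $S\sim\tilde\Pi$. Whether $\mathsf p_x$ is the density of $[\,V,y\,|\,x\,]$ or that of $[\,y\,|\,x,V\,]$, we therefore have
\begin{equation}\label{eq:J}
\EE J\le2e^3\cE(g).
\end{equation}

\subsection{The Case $p\ge2q$}

Let $\mathsf p_x$ be the density of $[\,V,y\,|\,x\,]$ with respect to $\mu(\dif V)\,\dif y$. Near a full-rank $x$, it and its derivative are bounded by a multiple of $\det(V)^{-p}\exp(-\varepsilon\tr[V^{-1}(I_q+y^\top y)])$ for some $\varepsilon>0$, and this function is integrable. The law of $S'$ depends on $x$ only through $S$, so the same is true of $\bar g$.

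The curve $x_t=xS^{-1/2}e^{tH/2}S^{1/2}$ satisfies $x_t^\top x_t=e^{tH}\circ S$. Adding the Fisher information of $V$ and that of $[\,y\,|\,V\,]$, we get
\begin{equation}\label{eq:fisher}
\mathcal I_x(\dot x_0)=\frac p2|H|^2+\frac\rho\delta\,\EE\tr[\dot x_0V^{-1}\dot x_0^\top]=\Big(\frac p2+\frac{\rho p}{4\delta}\Big)|H|^2\le\frac{p}{2\delta}|H|^2.
\end{equation}
As $p\le2m$, this is at most $|H|^2/h$. Proposition \ref{prop:accept}(i), Lemma \ref{lem:smooth} and (\ref{eq:J}) give $\|g-\bar g\|^2+h\|\nabla\bar g\|^2\le C\cE(g)$. By (A1), and since $\kappa\ge h$,
\[
\Var(g)\le2\|g-\bar g\|^2+2\kappa\|\nabla\bar g\|^2\le C\kappa h^{-1}\cE(g).
\]
This proves Theorem \ref{th:general} for $p\ge2q$.

\subsection{The Case $q\le p<2q$}

Now $m\le q$, and (\ref{eq:fisher}) exceeds the required order by the factor $p/m$. We will smooth $g$ separately for each $V$. The pieces are combined by testing $g$ against the range of $\cA u=\Delta u-\tr[\nabla f\,\nabla u]$ and using Bochner's formula, as in the $L^2$ method of \cite{Hormander}.

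Let $S\sim\tilde\Pi$, and let $x$ be uniformly distributed on $\{x:x^\top x=S\}$. Its Lebesgue density is proportional to $\tilde\pi(S)\det(S)^{-p/2}$ \citep[Section 2]{BK}. Draw $V\sim W_q^{-1}(p,S)$. Then $\hat V$ is independent of $x$, and $[\,x\,|\,V\,]$ has Lebesgue density
\[
\pi_V(x)\propto\exp\big(-f(S)-\tfrac12\tr[V^{-1}S]\big).
\]
Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and put
\[
\chi=\eta\Big(\frac{m\tr\hat V}{Kq}\Big)\,\eta\Big(\frac{\tr\hat V^{-1}}{Kq^2}\Big).
\]
For fixed $V$, the gradients in $S$ of $\tr\hat V$ and $\tr\hat V^{-1}$ are $-\hat V$ and $\hat V^{-1}$, so $|\nabla\chi|\le C$. By orthogonal invariance, $\EE[\chi\hat V]=\tau I_q$ for a scalar $\tau$. Since $\PP[\chi=1]\ge1/2$ and $\PP[\hat V_{11}\ge1/(4m)]\ge3/4$, we have $\tau\ge1/(16m)$.

Let $u\in C_c^\infty(P^+(q))$. As a function of $x$, it has compact support among the full-rank matrices, and $\partial_xu=2xS^{-1/2}(\nabla u)S^{-1/2}$. Define
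\[
\cA_Vu=\pi_V^{-1}\operatorname{div}_x\big(\pi_V\,\chi\,(\partial_xu)V\big),
\]
which vanishes outside $\cG_{2K}$. For any smooth function $v$ of $S$,
\begin{equation}\label{eq:carre}
\tr[(\partial_xv)V(\partial_xu)^\top]=4\tr[\nabla v\,\hat V\,\nabla u].
\end{equation}
Integration by parts gives $\EE[v\cA_Vu]=-4\tau\,\EE\tr[\nabla v\nabla u]=4\tau\,\EE[v\cA u]$. Therefore,
\begin{equation}\label{eq:average}
\EE[\,\cA_Vu\,|\,S\,]=4\tau\cA u.
\end{equation}
By (A1), $\|\nabla u\|^2=-\EE[(u-\EE u)\cA u]\le\kappa^{1/2}\|\nabla u\|\,\|\cA u\|$, so
\begin{equation}\label{eq:gradu}
\|\nabla u\|^2\le\kappa\|\cA u\|^2.
\end{equation}

\begin{lem}\label{lem:second}
$\EE(\cA_Vu)^2\le Cm^{-2}\kappa h^{-1}\|\cA u\|^2$.
\end{lem}

\begin{proof}
We first compute $\cA_Vu$. The term $\operatorname{div}_x((\partial_xu)V)$ is the second derivative at $t=0$ of the mean over $G$ of $u(x+tGV^{1/2})$. As in (\ref{eq:X}), this is the mean of $u((I_q+tY+t^2W^\top W)\circ S)$, with $Y=W_1+W_1^\top$. Given $\hat V$, we have $\EE W^\top W=p\hat V$ and $\EE Y^2=(q+2)\hat V+(\tr\hat V)I_q$. The covariance operator of $Y$ on $\mathrm{Sym}(q)$ is $\mathcal C_{\hat V}$, where $\mathcal C_BH=2(BH+HB)$. By (\ref{eq:taylor}) and (\ref{eq:carre}),
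\begin{equation}\label{eq:AV}
\cA_Vu=\chi\tr[A\hat V]-2\chi\tr\nabla u+4\tr[\nabla\chi\,\hat V\,\nabla u].
\end{equation}
Here $A=A(S)\in\mathrm{Sym}(q)$ is defined by requiring, for all $B\in\mathrm{Sym}(q)$,
\[
\tr[AB]=\langle\nabla^2u,\mathcal C_B\rangle+(2p-q-2)\tr[B\nabla u]-\tr B\,\tr\nabla u-4\tr[\nabla f\,B\,\nabla u],
\]
with $\langle\cdot,\cdot\rangle$ the Hilbert--Schmidt product. If $B$ has eigenvalues $b_i$, then $\mathcal C_B$ has eigenvalues $2(b_i+b_j)$, $i\le j$. Thus $|\mathcal C_B|^2\le8(q+1)|B|^2$. Taking $B=I_q$ and $B=A$ in turn gives
\[
\tr A=4\cA u+2(p-q-1)\tr\nabla u,\qquad|A|\le C\big(q^{1/2}|\nabla^2u|+q|\nabla u|+|\nabla f||\nabla u|\big).
\]

Next we average over the eigenvectors of $\hat V$. Orthogonal conjugation acts irreducibly on the traceless symmetric matrices, a space of dimension $N=q(q+1)/2-1\ge q^2/2$. With $A_0$, $\hat V_0$ denoting traceless parts, the mean of $(\tr[A\hat V])^2$ given $S$ and the eigenvalues of $\hat V$ is
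\[
\frac{(\tr A)^2(\tr\hat V)^2}{q^2}+\frac{|A_0|^2|\hat V_0|^2}{N}\le\frac{(\tr\hat V)^2}{q^2}\big\{(\tr A)^2+2|A|^2\big\}.
\]
On $\cG_{2K}$ we have $\tr\hat V\le Cq/m$, and the last two terms of (\ref{eq:AV}) are at most $Cq^{3/2}|\nabla u|/m$ in absolute value. Hence,
\begin{equation}\label{eq:four}
m^2\,\EE(\cA_Vu)^2\le C\Big\{\|\cA u\|^2+q\|\nabla^2u\|^2+q^3\|\nabla u\|^2+\EE\big[|\nabla f|^2|\nabla u|^2\big]\Big\}.
\end{equation}

It remains to bound the second and fourth terms. The integrated Bochner formula \citep[Appendix C]{BGL} reads
\[
\|\cA u\|^2=\|\nabla^2u\|^2+\EE\big[(\mathrm{Ric}+\nabla^2f)(\nabla u,\nabla u)\big].
\]
With (A3) and $\mathrm{Ric}\ge-q/4$, it gives $\|\nabla^2u\|^2\le\|\cA u\|^2+2L\|\nabla u\|^2$.

Taking $X=e^{tH}-I_q$ in (A2) and letting $t\to0$ gives $\nabla^2f(H,H)\le\tr[\nabla f\,H^2]+2L|H|^2$. The squares of the elements of an orthonormal basis of $\mathrm{Sym}(q)$ add up to $\frac{q+1}2I_q$. Thus,
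\[
\Delta f\le q^{3/2}|\nabla f|+2Lq^2\le\tfrac14|\nabla f|^2+3Lq^2.
\]
On the other hand, integration by parts gives
\[
\EE\big[(|\nabla f|^2-\Delta f)|\nabla u|^2\big]=\EE\tr\big[\nabla f\,\nabla|\nabla u|^2\big]\le\tfrac14\EE\big[|\nabla f|^2|\nabla u|^2\big]+4\|\nabla^2u\|^2.
\]
Hence $\EE[|\nabla f|^2|\nabla u|^2]\le6Lq^2\|\nabla u\|^2+8\|\nabla^2u\|^2$.

By (\ref{eq:gradu}), the right-hand side of (\ref{eq:four}) is now at most $C(q+\kappa Lq^2)\|\cA u\|^2$. The claim follows, as $\kappa L\ge1$ and $Lq^2\le1/h$.
\end{proof}

We can now finish the proof of Theorem \ref{th:general}. For each $V$, apply Lemma \ref{lem:smooth} to the Gaussian density of $[\,y\,|\,x,V\,]$, whose Fisher information is $\rho\delta^{-1}\tr[\dot xV^{-1}\dot x^\top]$. Call the resulting function $\bar g_V(x)$; by its construction, it is jointly measurable. Proposition \ref{prop:accept}(ii) and (\ref{eq:J}) give
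\[
\EE\Big[1_{\cG_{2K}}\Big\{(g-\bar g_V)^2+\delta\tr[(\partial_x\bar g_V)V(\partial_x\bar g_V)^\top]\Big\}\Big]\le C\cE(g).
\]
By (\ref{eq:average}) and integration by parts in $x$,
\[
4\tau\,\EE[g\cA u]=\EE[(g-\bar g_V)\cA_Vu]-\EE\big[\chi\tr[(\partial_x\bar g_V)V(\partial_xu)^\top]\big].
\]
We apply Cauchy--Schwarz to both terms. From (\ref{eq:carre}), $\EE[\chi\tr[(\partial_xu)V(\partial_xu)^\top]]=4\tau\|\nabla u\|^2$. Using $\tau\ge1/(16m)$, Lemma \ref{lem:second} and (\ref{eq:gradu}), we obtain
\[
(\EE[g\cA u])^2\le C\cE(g)\Big\{\frac{\EE(\cA_Vu)^2}{\tau^2}+\frac{\|\nabla u\|^2}{\tau\delta}\Big\}\le C\kappa h^{-1}\cE(g)\,\|\cA u\|^2.
\]
On a complete connected manifold, $\cA$ is essentially self-adjoint on $C_c^\infty$ \citep[Section 3.2]{BGL}. So any element of $L^2(\tilde\Pi)$ orthogonal to all $\cA u$ lies in the kernel of the closure of $\cA$, and is constant. The functions $\cA u$ are therefore dense among the centred functions. We conclude that $\Var(g)\le C\kappa h^{-1}\cE(g)$. \qed

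\section{Upper Bound on the Spectral Gap}\label{sec:upper}

\begin{prop}\label{prop:upper}
For the target $W_q(r,I_q)$, every kernel $P$ as in Definition \ref{def:inv} satisfies
\[
\Gap(P)\le\frac{C\gamma}{q^2}\int w(\epsilon)^{1/4}\min\{|\log\epsilon|^2,1/r\}\,k(\epsilon)\mu(\dif\epsilon).
\]
\end{prop}

\begin{proof}
We use the scale-invariant test function
\[
g(S)=\log(S^{-1})_{qq}+q^{-1}\log\det S=-(1-q^{-1})\log\sigma+q^{-1}\log\det\Lambda.
\]
By independence of $\sigma$ and $\Lambda$, and by (\ref{eq:varlog}), we have $c/\gamma\le\Var(g)<\infty$.

Let $S\sim W_q(r,I_q)$, and condition on the vector $\ell$ of log-eigenvalues of $\epsilon$. The eigenvectors of $\epsilon$ are then uniform and independent of $S$. For fixed $\epsilon$, the Laplace transform of the Wishart law gives
\[
\EE\Big(\frac{\tilde\pi(\epsilon\circ S)}{\tilde\pi(S)}\Big)^{1/2}=\det(\epsilon)^{r/4}\det\Big(\frac{I_q+\epsilon}2\Big)^{-r/2}=\prod_i\cosh(\ell_i/2)^{-r/2}.
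\]
The function $t\mapsto\log\cosh(\sqrt t/2)$ is concave and vanishes at $0$, so it is subadditive. As $\min(1,t)^2\le t^{1/2}$, we obtain
\begin{equation}\label{eq:alpha}
\EE[\alpha^2\,|\,\ell]\le w^{1/2}\cosh(|\ell|/2)^{-r/2}\le w^{1/2}\exp\big(-cr\min\{|\ell|,|\ell|^2\}\big).
\end{equation}

Put $v_i=q^{-1}\sum_j\ell_j-\ell_i$, so that $\sum_iv_i=0$ and $|v|\le|\ell|$. The increment of $g$ is
\[
d:=g(\epsilon\circ S)-g(S)=\log\sum_i\omega_i^2e^{v_i},
\]
with $\omega$ uniform on the unit sphere of $\mathbb R^q$. We always have $|d|\le|\ell|$. If $|\ell|\le1$, then
\[
\sum_i\omega_i^2v_i\le d\le\sum_i\omega_i^2(v_i+v_i^2).
\]
Write $\omega=z/|z|$ with $z\sim N(0,I_q)$, and recall that $\omega$ is independent of $|z|$. A centred Gaussian quadratic form has kurtosis at most $15$, so
\[
q^4\,\EE\Big(\sum_i\omega_i^2v_i\Big)^4\le\EE\Big(\sum_i(z_i^2-1)v_i\Big)^4\le60|v|^4.
\]
In the same way $\EE\omega_i^8\le C/q^4$. Thus $\EE[d^4\,|\,\ell]^{1/2}\le C|\ell|^2/q^2$ for $|\ell|\le1$.

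We now combine these bounds with (\ref{eq:alpha}) by Cauchy--Schwarz. For $t\le1$ we use $t^2e^{-crt^2}\le C\min(t^2,1/r)$. For $t>1$ we use $t^2e^{-crt}\le C/r^3$ and $r\ge q/2\ge1$. In both cases,
\[
\EE[\alpha d^2\,|\,\ell]\le Cq^{-2}w^{1/4}\min\{|\ell|^2,1/r\}.
\]
Integrating over $\ell$ bounds $2\cE(g)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The proposals of Definition \ref{def:inv} commute with congruences. Inversion replaces $\epsilon$ by $\epsilon^{-1}$, which preserves the class and leaves the MpCN proposal unchanged. So we may assume that the target is $W_q(r,I_q)$.

Here $f$ is convex along geodesics, and (i) is Corollary \ref{cor:mixture} with constant $\Psi$ and $\lambda=1$. Part (iii) follows from Proposition \ref{prop:upper} and H\"older's inequality, since $\int wk\,\dif\mu\le1$. For (ii), MpCN has $w=1$. If $m\ge3$, the symmetry of $\epsilon$ and (\ref{eq:X}) give
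\[
\EE|\log\epsilon|^2\le\EE\tr[\epsilon+\epsilon^{-1}-2I_q]=2\,\EE\tr X=\frac{2\delta q(q+1)}{m-2}\le9hq^2,
\]
and Proposition \ref{prop:upper} applies again.

The lower bound in (\ref{eq:sharp}) is (i) with $h=\min\{1/m,c_0/(rq^2)\}$. The upper bound is (iii) if $p\le rq^2$. Otherwise $p>2q$, so $h\le2/p$ and (ii) applies.

Finally, the matrix in the second determinant of (\ref{eq:density}) lies between $(1-\rho^{1/2})(S+S')$ and $2(S+S')$. So the proposal densities for two values of $\rho$ are within constant factors of each other, as are the Dirichlet forms. This is a two-sided version of the comparison in \citet[Appendix C]{BK}. By (i) the gap is positive for some $\rho$, hence for all.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

For Wishart and Inverse-Wishart targets, MpCN with $p=q$ and the tuning (\ref{eq:tuning}) is within a universal factor of the best affine-invariant Metropolis--Hastings kernel. Some questions remain.
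\begin{itemize}
\item[(i)] We have not tracked the universal constants, so the results do not identify an optimal acceptance rate.
\item[(ii)] For $p=q$ and $p=q+1$ the noise $W$ has infinite variance. Theorem \ref{th:main}(i) is then sharp at the optimal step size, but we do not claim that it is sharp for much smaller steps.
\item[(iii)] All bounds concern the chain on $P^+(q)$ with exact evaluation of the target. Rates for general targets on $M(p,q)$, and for pseudo-marginal implementations, are not covered.
\end{itemize}

\appendix

\section{Proof of Proposition \ref{prop:accept}}\label{app:accept}

Put $\theta=q(Lh)^{1/2}\le(2c_0)^{1/2}$. Since $L\ge q$, we have $h^{1/2}q^{3/2}\le\theta$. By (A2), it is enough to show that for each $D\in\mathrm{Sym}(q)$ with $|D|=1$, the event
\begin{equation}\label{eq:event}
\tr[DX]\le0,\qquad|X|\le\tfrac12L^{-1/2}
\end{equation}
has the stated probability when $\theta$ is below a universal threshold. This requirement fixes $c_0$.

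\medskip\noindent
Part (i). Here $m\le p\le2m$. We write $O_P(b)$ for a variable whose ratio to $b$ is tight, uniformly over $p\ge2q$, $\rho$ and $D$. Represent $\hat V^{-1}=\tilde G^\top\tilde G$, with $\tilde G$ an independent copy of $G$. Set
\[
M=(p\hat V)^{1/2},\qquad Z=(G^\top G-\tilde G^\top\tilde G)/p.
\]
If $G_1$ consists of the first $q$ rows of $G$, then (\ref{eq:X}) becomes
\[
X=(\rho\delta/p)^{1/2}(G_1M+MG_1^\top)+\delta MZM.
\]
With probability at least $1-2e^{-t^2/2}$, all singular values of $\tilde G$ are within $\sqrt q+t$ of $\sqrt p$ \citep[Theorem II.13]{DS}. Hence $|M|_{\op}=O_P(1)$: the bound handles large $p$, and bounded $p$ leaves finitely many pairs $(p,q)$. It also gives $|M-I_q|_{\op}\le|M|_{\op}|M^{-1}-I_q|_{\op}=O_P((q/p)^{1/2})$. Moreover, $\EE|G_1|^2=q^2$ and $\EE|Z|^2=2q(q+1)/p$. So $|X|=O_P(h^{1/2}q)$ and $\delta|MZM-Z|=O_P(hq^{3/2})$. In terms of $\theta$,
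\begin{equation}\label{eq:expand}
|X|=O_P(\theta L^{-1/2}),\qquad\tr[DX]=\xi+\zeta+O_P(\theta h^{1/2}),
\end{equation}
where $\xi=2(\rho\delta)^{1/2}\tr[DW_1]$ and $\zeta=\delta\tr[DZ]$.

Replacing $G$ by $-G$ changes the sign of $\xi$ and fixes $\zeta$. Exchanging $G$ and $\tilde G$ shows that $\zeta$ is symmetric. Let $t=h^{1/2}/4$.

Suppose that $\rho\ge1/2$. Given $\hat V$, the variable $\xi$ is centred Gaussian with variance at least $2\delta\tr[D^2\hat V]$. In an eigenbasis of $D$, $\tr[D^2\hat V]$ is a convex combination of the diagonal entries of $\hat V$. By Jensen's inequality, $\EE[1/\tr[D^2\hat V]]\le m$. Bounding the Gaussian density by its maximum gives $\PP[|\xi|<t]\le t(m/\delta)^{1/2}=1/4$. Thus,
\[
\PP[\xi\le-t,\ \zeta\le0]=\tfrac12\PP[|\xi|\ge t,\ \zeta\le0]\ge1/8.
\]

Suppose that $\rho<1/2$. Then $\EE\zeta^2=4\delta^2/p\ge h$. As $\zeta$ is a centred Gaussian quadratic form, $\EE\zeta^4\le15(\EE\zeta^2)^2$. By the Paley--Zygmund inequality,
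\[
\PP[\xi\le0,\ \zeta\le-t]\ge\tfrac14\PP[|\zeta|\ge t]\ge\tfrac14\cdot\tfrac{(15/16)^2}{15}>1/70.
\]

In both cases $\PP[\xi+\zeta\le-h^{1/2}/4]\ge1/70$. By (\ref{eq:expand}), the event (\ref{eq:event}) has probability at least $1/100$ once $\theta$ is small enough.

\medskip\noindent
Part (ii). Here $m\le q$. We first find $K$. We have $\EE\tr\hat V^{-1}=pq\le2q^2$, and $\EE\tr\hat V\le3q/m$ if $m\ge3$. For $m\le2$, append two Gaussian rows to $\tilde G$ and let $\hat V'$ be the corresponding inverse Gram matrix. Then $\EE\tr\hat V'=q/m$. The matrix $\hat V-\hat V'$ has rank at most two and lies between $0$ and $\hat V$. Therefore,
\[
\tr\hat V\le\tr\hat V'+2|\hat V|_{\op}\le\tr\hat V'+2|\tilde G_1^{-1}|_{\op}^2,
\]
where $\tilde G_1$ is the top $q\times q$ block of $\tilde G$. By \citet[Theorem 3.3]{SST}, $\PP[|\tilde G_1^{-1}|_{\op}\ge t\sqrt q]\le2.35/t$. Markov's inequality now gives a universal $K$ with $\PP[\cG_K]\ge1/2$.

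Fix $\hat V$ in $\cG_{2K}$; all expectations below are over $G$. We have $\delta\le qh\le\theta^2/q^2$, so $\rho\ge1/2$. Put $s^2=\delta\tr[D^2\hat V]>0$. Then $\xi\sim N(0,4\rho s^2)$, so $\PP[\xi\le-s]\ge1/5$. Let $D_*=(D^2)^{1/2}$. By Cauchy--Schwarz for the trace,
\begin{align*}
\EE\big|\tr[DX]-\xi\big|&\le\delta\big(p\tr[D_*\hat V]+\tr D_*\big)\\
&\le\delta^{1/2}s\big\{p(\tr\hat V)^{1/2}+(\tr\hat V^{-1})^{1/2}\big\}\le Cs\big(h^{1/2}q^{3/2}+\delta^{1/2}q\big)\le C\theta s.
\end{align*}
Also,
\[
\EE|X|\le2(\delta q\tr\hat V)^{1/2}+\delta\big(p\tr\hat V+q^{1/2}\big)\le C(h^{1/2}q+hq^2)\le C\theta L^{-1/2}.
\]
By Markov's inequality, (\ref{eq:event}) has conditional probability at least $1/5-C\theta$. This exceeds $1/100$ for small $\theta$. \qed

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2024)]{ALPW}
Andrieu, C., A. Lee, S. Power, and A.~Q. Wang (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34. arXiv:2211.08959.

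\bibitem[Bakry et~al.(2014)]{BGL}
Bakry, D., I. Gentil, and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Beskos and Kamatani(2020)]{BK}
Beskos, A. and K. Kamatani (2020). MCMC algorithms for posteriors on matrix spaces. arXiv:2008.02906.

\bibitem[Bobkov(1999)]{Bobkov}
Bobkov, S.~G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1903--1921.

\bibitem[Brascamp and Lieb(1976)]{BL}
Brascamp, H.~J. and E.~H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K.~R. and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}, 317--366. North-Holland.

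\bibitem[H\"ormander(1965)]{Hormander}
H\"ormander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.} 113, 89--152.

\bibitem[Kamatani(2017)]{K17}
Kamatani, K. (2017). Ergodicity of Markov chain Monte Carlo with reversible proposal. \emph{J. Appl. Probab.} 54, 638--654.

\bibitem[Kook and Vempala(2023)]{KV}
Kook, Y. and S.~S. Vempala (2023). Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. arXiv:2307.12943.

\bibitem[Ledoux(1994)]{Ledoux}
Ledoux, M. (1994). A simple analytic proof of an inequality by P. Buser. \emph{Proc. Amer. Math. Soc.} 121, 951--959.

\bibitem[Liu and Tong(2026)]{LT}
Liu, S. and X.~T. Tong (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.

\bibitem[Muirhead(1982)]{Muirhead}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

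\bibitem[Qin(2026)]{Qin}
Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.

\bibitem[Roberts and Rosenthal(1997)]{RR}
Roberts, G.~O. and J.~S. Rosenthal (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 13--25.

\bibitem[Said(2019)]{Said}
Said, S. (2019). On the Riemannian barycentre of a Markov chain. arXiv:1908.08912.

\bibitem[Sankar et~al.(2006)]{SST}
Sankar, A., D.~A. Spielman, and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 446--476.

\end{thebibliography}
\end{document}
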